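\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\DeclareMathOperator{\ran}{ran}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\dd}{\,\mathrm{d}}

\title{Passive outputs of linear port-Hamiltonian delay systems and the delay margin}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask when a linear delay system has a passive output made of finitely many
delayed states and moving averages. For scalar systems, a strictly passive output
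of this kind exists if and only if the delays are below the delay margin. If the
delays are $h,\ldots,qh$, then $q$ moving averages suffice. For systems with an
invertible input matrix, the margin condition is necessary but not sufficient. We
also prove existence up to the margin for single-input systems of even order with
a controllable undelayed part and one delay acting through the port. As
applications, we give a stable system without any nonzero passive output of this
kind, and an explicit output that makes an oscillator with delayed damping passive
up to its exact delay margin.
\end{abstract}

\section{Introduction}

A linear port-Hamiltonian (pH) system $\dot x=(J-R)Hx+Bu$, where $J=-J^\top$,
$R\ge0$ and $H>0$, comes with the passive output $y=B^\top Hx$. This output is what
allows the system to be coupled to other passive components. Transport and
communication effects lead to the more general model
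\begin{equation}\label{eq:sys}
\dot x(t)=A_0x(t)+\sum_{j=1}^qA_jx(t-\tau_j)+Bu(t),
\qquad A_0=(J-R)H,\quad A_j=Z_jH,
\end{equation}
with $x(t)\in\R^n$, $u(t)\in\R^m$ and $0<\tau_1\le\dots\le\tau_q$. Here the
colocated output can lose passivity long before the system loses stability.

El Haskouki and Gernandt \cite{EG1} proposed to repair this by changing the output to
\begin{equation}\label{eq:out}
y(t)=Cx(t)+\sum_{k=1}^{\ell}C_kx(t-h_k)
+\sum_{k=1}^{\ell}\hat C_k\int_{t-h_k}^tx(s)\dd s,
\end{equation}
where the $h_k$ are the delays of the system. They give a sufficient linear matrix
inequality (LMI) and a scalar example in which the repair succeeds. We call
\eqref{eq:out} a \emph{window output} with \emph{windows} $0<h_1<\dots<h_\ell$,
which need not be the delays. Our question is: \emph{for which delays does a passive
window output exist?}

Earlier passivity criteria for delay systems treat the output as given. This applies
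to the conditions in \cite{NL,FS}, to the pH classes in \cite{BHU,AFJS}, and to the
Bessel--Legendre conditions in \cite{EG2}. If general integral kernels are admitted,
every exponentially stable system has a passive output, which can be read off from
the delay Lyapunov matrix \cite{Kh}. Polynomial approximation of this matrix gives
exact LMI tests for stability, at an order that depends on the system \cite{BSG}.
One might therefore expect that every stable system has a passive window output, and
that more and more windows are needed near the stability boundary. For scalar systems
with commensurate delays, both expectations are wrong.

The closest results known to us concern rational functions. Stability on an interval
of gains is equivalent to the existence of a positive real multiplier \cite{BW}. A
stable segment of polynomials has a common strictly positive real numerator
\cite{ADKKM}, which can be chosen as a polynomial of the same degree \cite{YWA,X}.
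We use the multiplier idea in Theorem~\ref{thm:nec}, and the familiar square-root
choice of a multiplier in the second half of the proof of Theorem~\ref{thm:scalar}.
Our results with prescribed windows are counterparts of the same-degree theorem for
delay equations, and they need different tools.

We say that the delays are \emph{below the delay margin} if the system with delays
$\lambda\tau_1,\ldots,\lambda\tau_q$ is exponentially stable for every
$\lambda\in[0,1]$. Our contributions are the following.
\begin{itemize}
\item If $B$ is invertible, a strictly passive window output can exist only below the
delay margin, however many windows are used. The converse fails for $n=2$.
\item For scalar systems the converse holds. If $\tau_j=jh$, then the windows
$h,\ldots,qh$ suffice, so the ansatz of \cite{EG1} cannot be improved by adding
windows.
\item Let $m=q=1$, let $(A_0,B)$ be controllable and let $\ran A_1\subseteq\ran B$.
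For even $n$, the single window $\tau_1$ suffices up to the delay margin. For
arbitrary $n$, it suffices at every stable delay if a certain polynomial has a root
outside $[0,\infty)$.
\item For the oscillator with delayed damping, which is not passive for any positive
delay \cite{EG1}, we give an explicit output that is strictly passive up to the delay
margin.
\end{itemize}

Section~\ref{sec:nec} contains the necessary condition, Section~\ref{sec:ex} the
existence theorems, and Section~\ref{sec:app} the applications. The proofs apply to
arbitrary real matrices $A_j$.

\subsection*{Notation}
We write $\C_+$ for the open right half-plane. For a square matrix $X$ we put
$\Re X=(X+X^*)/2$ and $\Im X=(X-X^*)/(2i)$. The history $x_t(\cdot)=x(t+\cdot)$ is
taken on $[-\bar\tau,0]$, where $\bar\tau=\max(\tau_q,h_\ell)$. Histories are in
$H^1$ and inputs are in $L^2_{\rm loc}$. We set
\[
p(s)=-A_0-\sum_{j=1}^qA_je^{-s\tau_j}.
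\]
System \eqref{eq:sys} is exponentially stable if and only if $sI+p(s)$ is invertible
on $\overline{\C_+}$, see \cite{HV}. Characteristic roots in $\overline{\C_+}$ are
bounded independently of the delays. By compactness, exponential stability and being
below the delay margin both persist under small changes of the $A_j$.

\section{Window outputs and the delay margin}\label{sec:nec}

In this section we fix the passivity notions and derive the obstruction. The transfer
function of \eqref{eq:sys}, \eqref{eq:out} is
\begin{equation}\label{eq:G}
G(s)=\Big(c(s)+\frac{r(s)}s\Big)(sI+p(s))^{-1}B,
\end{equation}
where $c(s)=C+\sum_kC_ke^{-sh_k}$ and $r(s)=\sum_k\hat C_k(1-e^{-sh_k})$.

\subsection{Strictly passive outputs}

\begin{definition}
The output \eqref{eq:out} is \emph{passive} if there is a functional
$\mathcal S\ge0$ on the histories, with $\mathcal S(0)=0$, such that
$\mathcal S(x_{t_1})-\mathcal S(x_{t_0})\le\int_{t_0}^{t_1}y^\top u\dd t$ for all
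solutions and all $0\le t_0\le t_1$. It is \emph{strictly passive} if \eqref{eq:sys}
is exponentially stable and, for some $\varepsilon>0$,
\begin{equation}\label{eq:spr}
\Re G(i\omega)\ge\frac{\varepsilon}{1+\omega^2}\,I\qquad\text{for all }\omega\in\R.
\end{equation}
\end{definition}

A passive output of an exponentially stable system satisfies \eqref{eq:spr} with
$\varepsilon=0$, as one sees from the zero history and Plancherel's theorem. In the
other direction we use the available storage of Willems \cite{W}.

\begin{lemma}\label{lem:storage}
A strictly passive output is passive.
\end{lemma}
\begin{proof}
Let $\mathcal S(\phi)$ be the supremum of $-\int_0^{t_1}y^\top u\dd t$ over all
$t_1\ge0$ and all inputs, starting from the history $\phi$. The zero-input output lies
in $H^1(0,\infty)$. Let $y_0$ be its even extension, and extend $u$ by zero outside
$[0,t_1]$. Then
\[
-\int_0^{t_1}y^\top u\dd t\le\frac1{2\pi}\int_\R
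\Big(\|\hat y_0\|\,\|\hat u\|-\frac{\varepsilon\|\hat u\|^2}{1+\omega^2}\Big)\dd\omega
\le\frac{\|y_0\|_{H^1(\R)}^2}{4\varepsilon}.
\]
Hence $0\le\mathcal S<\infty$ and $\mathcal S(0)=0$. The dissipation inequality
follows by concatenating inputs.
\end{proof}

\subsection{A necessary condition}

\begin{theorem}\label{thm:nec}
Let \eqref{eq:sys} be exponentially stable and let $B$ be invertible.
\begin{itemize}
\item[\rm(a)] If some window output is strictly passive, then the delays are below
the delay margin.
\item[\rm(b)] If some window output is passive and $\det G\not\equiv0$, then for
every $\lambda\in(0,1]$ the system with delays $\lambda\tau_j$ has no characteristic
root in $\C_+$.
\end{itemize}
\end{theorem}
\begin{proof}
Replacing $G$ by $B^{-\top}GB^{-1}$, we may assume $B=I$. Inequality \eqref{eq:spr}
holds with $\varepsilon>0$ in (a) and with $\varepsilon=0$ in (b). By Dirichlet's
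approximation theorem, every value of a finite sum $\sum_kX_ke^{i\nu_k\omega}$ with
real $\nu_k$ is a limit of its values along a sequence $\omega\to+\infty$, and also
along a sequence $\omega\to-\infty$. We refer to this as recurrence.

We have $\Re G(i\omega)=\omega^{-1}\Im c(i\omega)+O(\omega^{-2})$. Recurrence in both
directions gives $\Im c(i\omega)\equiv0$. Thus all $C_k$ vanish and $C=C^\top$. Put
\[
w=Cp-r,\qquad T=w\,(sI+p)^{-1}.
\]
Then $G=(C-T)/s$ and $T(0)=C$, so
$\Re(i\omega T(i\omega))=\omega^2\Re G(i\omega)$. Since
$i\omega T(i\omega)=w(i\omega)+O(\omega^{-1})$, recurrence gives
$\Re w(i\omega)\ge\varepsilon I$ for all $\omega$. Both $w$ and $sT$ are bounded and
holomorphic on $\overline{\C_+}$. Therefore
\begin{equation}\label{eq:two}
\Re w(s)\ge\varepsilon I,\qquad\Re(sT(s))\ge0\qquad(s\in\overline{\C_+}).
\end{equation}

Let $s_0/\lambda\in\overline{\C_+}$ be a characteristic root for the delays
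$\lambda\tau_j$, where $\lambda\in(0,1]$. Then $(s_0I+\lambda p(s_0))v=0$ for some
$v\ne0$, and $s_0\neq0$ because $p(0)$ is invertible. The vector $v_1=(s_0I+p(s_0))v$
is nonzero and equals $-\gamma s_0v$ with $\gamma=\lambda^{-1}-1$. Hence $\gamma>0$
and
\[
v_1^*s_0T(s_0)v_1=-\gamma|s_0|^2\,v^*w(s_0)v .
\]
In case (a) this contradicts \eqref{eq:two}.

In case (b), let $s_0\in\C_+$. The nonnegative harmonic function
$v_1^*\Re(sT(s))v_1$ vanishes at $s_0$, hence everywhere. So $sTv_1=-(sT)^*v_1$ is
both holomorphic and antiholomorphic. It is therefore constant, and it vanishes at
$s=0$. This gives $Tv_1\equiv0$, $Cv_1=0$ and $Gv_1\equiv0$, a contradiction.

It remains to treat $\lambda=0$ in (a). We have $C=\lim_{s\to+\infty}sG(s)\ge0$ and
$\Re(Cp(0))=\Re w(0)>0$. Testing with the eigenvectors of $p(0)$ shows that $-p(0)$
is Hurwitz.
\end{proof}

\begin{example}\label{ex:matrix}
The converse of (a) fails for $n=2$. Let $B=I$, $z=e^{-s}$ and
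\[
p(s)=I+KN(z),\qquad N(z)=\begin{bmatrix}z&-1\\z^2&-z\end{bmatrix}
=v(z)\begin{bmatrix}z&-1\end{bmatrix},\qquad v(z)=\begin{bmatrix}1\\z\end{bmatrix}.
\]
The matrix $A_0$ is Hurwitz, so it has a pH representation. Since $N(z)^2=0$, the
characteristic function is $(s+1)^2$ for all delays $\lambda,2\lambda$. We claim that
for all large $K$ no window output is strictly passive.

Otherwise \eqref{eq:two} provides, along a sequence $K\to\infty$, functions $w_K$ with
$\Re w_K>0$ and $\Re(s(sI+p)^*w_K)\ge0$ on $\C_+$. Normalized by $\|w_K(1)\|=1$, they
form a normal family. A limit $w\neq0$ satisfies $\Re w\ge0$ and $\Re X\ge0$, where
$X=sN^*w$. From $Nv=0$ we get $X^*v=0$, hence $Xv=0$, and hence $v^*wv=0$ on $\C_+$.
The kernel of $\Re w(s)$ does not depend on $s$, by the minimum principle, and it
contains every $v(z)$ with $0<|z|<1$. So $\Re w=0$ and $w$ is constant. As
$1,z,\bar z,|z|^2$ are linearly independent, $v^*wv=0$ forces $w=0$, a contradiction.
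\end{example}

\section{Existence of passive outputs}\label{sec:ex}

In this section we construct passive outputs for single-input systems whose delay
terms act through the port. For prescribed windows we work in the following setting.

\begin{assumption}\label{ass}
We have $m=1$, the pair $(A_0,B)$ is controllable, and $\ran A_j\subseteq\ran B$ and
$\tau_j=jh$ for $j=1,\ldots,q$. Some of the $A_j$ may be zero.
\end{assumption}

\subsection{Reduction to a nonnegativity condition}

We rescale time so that $h=1$ and pass to controller form. Let $\mathcal W$ be the
space of real polynomials of degree at most $n-1$ in $s$ and at most $q$ in $z$. The
transfer function from $u$ to $x$ is $(1,s,\ldots,s^{n-1})^\top/\Delta(s,e^{-s})$ with
$\Delta\in s^n+\mathcal W$. We call $\Delta$ \emph{stable} if $\Delta(s,e^{-s})\neq0$
on $\overline{\C_+}$. For $W\in\mathcal W$ put
\begin{equation}\label{eq:TG}
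T(s)=\frac{W(s,e^{-s})}{\Delta(s,e^{-s})},\qquad G(s)=\frac{T(0)-T(s)}s .
\end{equation}
Write $T(0)\Delta-W=\sum_{j=0}^nN_j(z)s^j$. Then $N_0(1)=0$, so $N_0$ is a combination
of $1-z,\ldots,1-z^q$. By \eqref{eq:G}, $G$ is the transfer function of a window output
with windows $1,\ldots,q$. Define
\begin{equation}\label{eq:F}
F_W=\frac{W(-s,z^{-1})\Delta(s,z)-W(s,z)\Delta(-s,z^{-1})}{2s}.
\end{equation}
For such Laurent polynomials, $F[\omega,\theta]$ denotes the value at $s=i\omega$,
$z=e^{-i\theta}$. Thus $F_W[\omega,\theta]=\Im(\overline W\Delta)/\omega$ and
\begin{equation}\label{eq:ReG}
\Re G(i\omega)=-\frac{\Im T(i\omega)}\omega
=\frac{F_W[\omega,\omega]}{|\Delta(i\omega,e^{-i\omega})|^2}.
\end{equation}
For stable $\Delta$ the map $W\mapsto F_W$ is injective. Indeed, $F_W=0$ makes the
bounded function $T$ real on $i\R$, hence constant, and $T$ vanishes at infinity. We
call $W\ne0$ a \emph{multiplier} for $\Delta$ if $F_W[\omega,\omega]\ge0$ for all
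$\omega>0$.

\begin{lemma}\label{lem:shift}
Let $\tilde T$ be holomorphic on $\C_+$ and real on $(0,\infty)$, with
$\Im\tilde T<0$ in the open first quadrant. Then for each $\varepsilon>0$ the function
$-\Im\tilde T(\varepsilon+i\omega)/\omega$ is continuous and positive on $\R$.
\end{lemma}
\begin{proof}
The function is even, so only its value $-\tilde T'(\varepsilon)$ at $\omega=0$ is in
question. If it were zero, $\Im\tilde T$ would take both signs in every upper
half-disc around $\varepsilon$.
\end{proof}

The next lemma allows us to ignore both strictness and degenerate cases.

\begin{lemma}\label{lem:generic}
Let $\mathcal O\subseteq s^n+\mathcal W$ be an open set of stable polynomials. If all
elements of a dense subset have multipliers, then every $\Delta\in\mathcal O$ has a
strictly passive output with windows $1,\ldots,q$.
\end{lemma}
\begin{proof}
By taking limits of normalized multipliers, every element of $\mathcal O$ has a
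multiplier. For small $\varepsilon>0$ the polynomial
$\tilde\Delta(s,z)=\Delta(s-\varepsilon,e^\varepsilon z)$ lies in $\mathcal O$. Let
$\tilde W$ be a multiplier for it, with quotient $\tilde T$ as in \eqref{eq:TG}. The
function $-\Im\tilde T$ is bounded and harmonic in the first quadrant, nonnegative on
its boundary, and not identically zero. It is therefore positive inside.

For $W(s,z)=\tilde W(s+\varepsilon,e^{-\varepsilon}z)$ we have
$T(s)=\tilde T(s+\varepsilon)$. By Lemma~\ref{lem:shift}, $\Re G(i\omega)>0$ for all
$\omega$. Replacing $W$ by $W+\delta s^{n-1}$ adds to $\Re G$ the term
$\delta\omega^{-2}\Re((i\omega)^n/\Delta)$. This term is continuous on $\R$ and
asymptotic to $\delta\omega^{-2}$ at infinity. For small $\delta>0$ we obtain
\eqref{eq:spr}.
\end{proof}

\subsection{Scalar systems}

The bound on the number of windows rests on a Chebyshev property. Let $\mathcal F_k$
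be the $(2k+1)$-dimensional space of functions
\[
f(\theta)=\theta D(\cos\theta)+\sin\theta\,E(\cos\theta),
\]
where $D$ and $E$ are real polynomials with $\deg D\le k$ and $\deg E\le k-1$.

\begin{lemma}\label{lem:cheb}
A nonzero $f\in\mathcal F_k$ has at most $2k$ zeros in $(0,2\pi)$, counted with
multiplicity.
\end{lemma}
\begin{proof}
Suppose that $t_1,\ldots,t_{2k+1}\in(0,2\pi)$ are zeros. In the strip
$0\le\Re\theta\le2\pi$, the zeros of $\cos\theta-\cos t_j$ are $t_j$ and $2\pi-t_j$.
Hence
\[
\Psi(\theta)=\frac{f(\theta)f(2\pi-\theta)\cos(\theta/2)}
{\prod_{j=1}^{2k+1}(\cos\theta-\cos t_j)}
\]
is holomorphic there. It is $O(\eta^2e^{-|\eta|/2})$ as $\eta=\Im\theta\to\pm\infty$.
Since $\Psi(2\pi-\theta)=-\Psi(\theta)$, its integral along $\Re\theta=\pi$ vanishes.
By Cauchy's theorem, $\int_\R\Psi(i\eta)\dd\eta=0$.

We have $f(2\pi-\theta)=2\pi D(\cos\theta)-f(\theta)$. For $\theta=i\eta$ the number
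$D(\cos\theta)$ is real and $f(\theta)$ is purely imaginary. Taking real parts gives
\[
\int_\R\frac{|f(i\eta)|^2\cosh(\eta/2)}{\prod_j(\cosh\eta-\cos t_j)}\dd\eta=0,
\]
and so $f=0$.
\end{proof}

\begin{theorem}\label{thm:scalar}
Let $n=m=1$ and $B\ne0$. The following are equivalent.
\begin{itemize}
\item[\rm(i)] The delays are below the delay margin.
\item[\rm(ii)] There is a strictly passive window output.
\end{itemize}
If $\tau_j=jh$ for $j=1,\ldots,q$, they are also equivalent to the following.
\begin{itemize}
\item[\rm(iii)] There is a strictly passive output
$y(t)=Cx(t)+\sum_{j=1}^q\hat C_j\int_{t-jh}^tx(s)\dd s$.
\end{itemize}
\end{theorem}
\begin{proof}
We may take $B=1$. Clearly (iii) implies (ii), and (ii) implies (i) by
Theorem~\ref{thm:nec}.

\emph{Proof that {\rm(i)} implies {\rm(iii)}.} The proof of Theorem~\ref{thm:nec} shows
that the coefficients $C_k$ of a strictly passive output vanish. So we can apply
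Lemma~\ref{lem:generic} to the set of $\Delta$ satisfying (i). Write
\[
\Delta(s,e^{-i\theta})=s+\alpha(\cos\theta)-i\sin\theta\,\beta(\cos\theta)
\]
with real polynomials $\alpha,\beta$. The coefficients of $\Delta$ and of $\alpha$
correspond by a linear bijection. It therefore suffices to find a multiplier when
$\alpha$ has degree $q$ and simple roots different from $\pm1$.

\emph{Step 1: the range of $W\mapsto F_W$.} If
$W(e^{-i\theta})=D(\cos\theta)-i\sin\theta\,V(\cos\theta)$, then
\[
\omega F_W[\omega,\theta]=\omega D(\cos\theta)+\sin\theta\,E(\cos\theta),
\qquad E=V\alpha-D\beta .
\]
Here $\deg D\le q$, and $\deg E\le q-1$ by \eqref{eq:F}. The pairs $(D,E)$ with these
degree bounds for which $\alpha$ divides $E+D\beta$ form a space of dimension
$q+1=\dim\mathcal W$. By injectivity, each such pair comes from some $W$.

Let $\cos\theta_1,\ldots,\cos\theta_k$, with $\theta_j\in(0,\pi)$, be the roots of
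$\alpha$ in $(-1,1)$. Let $\alpha_1$ be a real polynomial of degree $q-k$ that has the
remaining roots and is positive on $[-1,1]$. We look for $(D,E)=\alpha_1(D_0,E_0)$,
where $(D_0,E_0)$ defines a function $f\in\mathcal F_k$. Direct calculation gives
\begin{equation}\label{eq:lin}
2\pi\big(\omega D_0(\cos\theta)+\sin\theta\,E_0(\cos\theta)\big)
=(\omega-\theta+2\pi)f(\theta)+(\omega-\theta)f(2\pi-\theta).
\end{equation}
If $f\ge0$ on $[0,2\pi]$, the right-hand side is nonnegative when $\omega>0$ and
$\theta\in[0,2\pi)$ is the remainder of $\omega$ modulo $2\pi$. Put
$\omega_j=\sin\theta_j\,\beta(\cos\theta_j)$. By \eqref{eq:lin}, the divisibility
condition becomes
\[
\Lambda_j(f):=(\omega_j-\theta_j+2\pi)f(\theta_j)-(\theta_j-\omega_j)f(2\pi-\theta_j)=0,
\qquad j=1,\ldots,k.
\]
So we need a nonzero $f\in\mathcal F_k$, nonnegative on $[0,2\pi]$, with all
$\Lambda_j(f)=0$. For $k=0$ take $f(\theta)=\theta$.

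\emph{Step 2: use of {\rm(i)}.} We have $\Delta(i\omega_j,e^{-i\theta_j})=0$. If
$\omega_j\ge\theta_j$, then $i\omega_j$ is a characteristic root for the scaling factor
$\lambda=\theta_j/\omega_j\in(0,1]$. If $\omega_j\le\theta_j-2\pi$, the same holds with
$\lambda=(\theta_j-2\pi)/\omega_j$. Hence (i) gives
$\theta_j-2\pi<\omega_j<\theta_j$, and both factors in parentheses in $\Lambda_j$ are
positive.

\emph{Step 3: separation.} Suppose that the required $f$ does not exist. The
nonnegative $f\in\mathcal F_k$ with $\int_0^{2\pi}f=1$ form a compact convex set whose
image under $(\Lambda_1,\ldots,\Lambda_k)$ misses the origin. So there are $a_j\in\R$
with $\sum_ja_j\Lambda_j(f)>0$ for all nonzero nonnegative $f\in\mathcal F_k$.

Put $t_j=\theta_j$ if $a_j\ge0$, and $t_j=2\pi-\theta_j$ otherwise. Some nonzero
$f\in\mathcal F_k$ has double zeros at $t_1,\ldots,t_k$. By Lemma~\ref{lem:cheb} it
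does not change sign on $(0,2\pi)$, so we may take $f\ge0$. By Step~2,
$a_j\Lambda_j(f)\le0$ for every $j$. This is a contradiction.

\emph{Proof that {\rm(i)} implies {\rm(ii)} for arbitrary delays.} For small
$\varepsilon>0$, condition (i) also holds for $\tilde p(s)=p(s-\varepsilon)-\varepsilon$.
Thus $s+\lambda\tilde p(s)\neq0$ on $\C_+$ for $\lambda\in(0,1]$, which means that
$M=1+\tilde p/s$ omits $(-\infty,0]$. In the first quadrant, the bounded harmonic
function $\arg s+\frac12\arg M$ is less than $\pi$, is not identically zero, and has
nonnegative lower limits at all boundary points other than $0$. It is therefore
positive, and Lemma~\ref{lem:shift} applies to $\tilde T=1/(s\sqrt M)$.

With $w(s)=\sqrt{M(s+\varepsilon)}$ we have $\tilde T(s+\varepsilon)=w(s)/(s+p(s))$, so
\begin{equation}\label{eq:wpos}
-\frac1\omega\Im\frac{w(i\omega)}{i\omega+p(i\omega)}>0\qquad(\omega\in\R).
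\end{equation}
On $\overline{\C_+}$ the function $w$ tends to $1$ at infinity. Hence it is bounded and
$\Re w\ge2c_0$ for some $c_0>0$.

For $0<\delta<c_0$ the function $z\mapsto w((1-z)/\delta)$ is holomorphic near the
closed unit disc. Take a Taylor polynomial that approximates it within $\delta$ in
$C^1$ on the unit circle, and substitute $z=e^{-\delta s}$. This gives a real
exponential polynomial $w_\delta$. On $i\R$ the $w_\delta$ are uniformly bounded,
satisfy $\Re w_\delta\ge c_0$, and converge to $w$ locally in $C^1$ as $\delta\to0$.

With $w_\delta$ in place of $w$, the left-hand side of \eqref{eq:wpos} is
$\omega^{-2}\Re w_\delta+O(|\omega|^{-3})$, uniformly in $\delta$. On each compact
interval it is positive for small $\delta$. So for $T=w_\delta/(s+p)$ and small
$\delta$, the function $G=(T(0)-T)/s$ satisfies \eqref{eq:spr}. It has the form
\eqref{eq:G} with $c=T(0)$ and $r=T(0)p-w_\delta$.
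\end{proof}

\subsection{Systems with one delay}

Now let $q=1$ and write $\Delta=a(s)+b(s)z$. We use the variable $\xi=-s^2=\omega^2$.
The monic polynomial $\Pi$ of degree $n$ given by
\[
\Pi(-s^2)=a(s)a(-s)-b(s)b(-s)
\]
is familiar from the study of stability switches \cite{CD}. Its positive roots are the
squares of the possible crossing frequencies. A change of the time unit only multiplies
the roots by a positive number.

Let $\mathcal V$ be the space of functions
\[
Q_0(\xi)+Q_1(\xi)\cos\theta+Q_2(\xi)\frac{\sin\theta}\omega
\]
with real polynomials $Q_j$ of degree at most $n-1$. We view them as Laurent
polynomials through $\cos\theta=(z+z^{-1})/2$ and $\sin\theta/\omega=(z^{-1}-z)/(2s)$.
Then $F_W\in\mathcal V$ by \eqref{eq:F}. In place of Lemma~\ref{lem:cheb} we use the
following inequality of Wirtinger type. Put $g(\xi)=\cot(\sqrt\xi/2)/\sqrt\xi$.

\begin{lemma}\label{lem:block}
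For $0<\eta<4\pi^2$ the function
\[
\Phi_\eta[\omega,\theta]=(\xi-\eta)\Big(1+\frac{\sin\theta}\omega\Big)
+2\eta\Big(\frac{\sin\theta}\omega-g(\eta)(1-\cos\theta)\Big)
\]
satisfies $\Phi_\eta[\omega,\omega]\ge0$ for all $\omega>0$.
\end{lemma}
\begin{proof}
Let $\sigma=\sin(\omega/2)$ and $\mu_k=4\pi^2k^2$. By continuity we may assume
$\sigma\ne0$. Differentiation gives $-4\sigma^2\xi g'(\xi)=1+\sin\omega/\omega$.
Inserting the expansion $g(\xi)=2/\xi+\sum_{k\ge1}4/(\xi-\mu_k)$, we obtain
\begin{align*}
\Phi_\eta[\omega,\omega]
&=4\sigma^2\big(\eta(g(\xi)-g(\eta))-(\xi-\eta)\xi g'(\xi)\big)\\
&=16\sigma^2(\xi-\eta)^2\sum_{k\ge1}\frac{\mu_k}{(\xi-\mu_k)^2(\mu_k-\eta)}\ge0.\qedhere
\end{align*}
\end{proof}

\begin{theorem}\label{thm:one}
Let Assumption~\ref{ass} hold with $q=1$. There is a strictly passive output with the
single window $\tau_1$ in each of the following cases.
\begin{itemize}
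\item[\rm(a)] The system is exponentially stable and $\Pi$ has a root in
$\C\setminus[0,\infty)$.
\item[\rm(b)] The order $n$ is even and $\tau_1$ is below the delay margin.
\end{itemize}
\end{theorem}
\begin{proof}
Both conditions are open. By Lemma~\ref{lem:generic} it suffices to find a multiplier
in the generic case where $\Pi$ has simple nonzero roots $\xi_j=-s_j^2$ and where
$a(s)a(-s)$ and $b(s)b(-s)$ are coprime.

\emph{Step 1: the range of $W\mapsto F_W$.} Put $z_j=-a(s_j)/b(s_j)\neq0$ and
$P_j=(s_j,z_j)$, choosing conjugate points for conjugate nonreal roots. Both
$\Delta(s,z)$ and $\Delta(-s,z^{-1})$ vanish at $P_j$, so $F_W(P_j)=0$. The equations
$F(P_j)=0$ are $n$ real conditions on $F\in\mathcal V$. They are independent, as one
sees by taking $F=Q_0(\xi)$. Since $\dim\mathcal V-n=2n=\dim\mathcal W$, they describe
the range. We therefore need a nonzero $F\in\mathcal V$ that vanishes at all $P_j$ and
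is \emph{nonnegative}, meaning that $F[\omega,\omega]\ge0$ for $\omega>0$.

\emph{Step 2: squares, and the proof of {\rm(a)}.} Let $\mathcal W^\pm$ be the two
$n$-dimensional spaces of polynomials $Y=Y_0(s)\pm zY_0(-s)$, with $Y_0$ real of degree
less than $n$. For $Y\in\mathcal W^\pm$, the \emph{square}
\[
\langle Y\rangle=Y(s,z)Y(-s,z^{-1})=\pm Y^2/z
\]
lies in $\mathcal V$. It is nonnegative, because
$\langle Y\rangle[\omega,\omega]=|Y(i\omega,e^{-i\omega})|^2$, and this function is not
identically zero if $Y\ne0$.

If $\xi_j<0$, then $Y(P_j)$ is real. If $\xi_j>0$, then $|z_j|=1$ and
$Y(P_j)=\pm z_j\overline{Y(P_j)}$. So $Y(P_j)=0$ is one real condition for each real
root, and two for each conjugate pair.

Suppose that $\xi_1<0$. Choose nonzero $Y_\pm\in\mathcal W^\pm$ vanishing at
$P_2,\ldots,P_n$. The real numbers $\langle Y_\pm\rangle(P_1)=\pm Y_\pm(P_1)^2/z_1$ have
a nonpositive product. Hence a convex combination of the two squares vanishes at $P_1$
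as well.

Suppose that $\xi_1=\bar\xi_2$ is not real. The $Y\in\mathcal W^+$ vanishing at
$P_3,\ldots,P_n$ form a space of dimension at least two. Either it contains some
$Y\neq0$ with $Y(P_1)=0$, or it contains $Y_1,Y_2$ with $Y_1(P_1)=1$ and $Y_2(P_1)=i$.
Take $F=\langle Y\rangle$ or $F=\langle Y_1\rangle+\langle Y_2\rangle$, respectively.
This proves (a).

For (b) we may now assume $0<\xi_1<\dots<\xi_n$. For each $j$ there is a nonzero square
that vanishes at all points other than $P_j$. If it also vanishes at $P_j$, we are done.
Otherwise it is positive there. Since we can add multiples of these squares, it suffices
to find a nonnegative $F\in\mathcal V$ with
\begin{equation}\label{eq:goal}
F(P_j)\le0\quad\text{for all }j,\qquad F(P_n)<0 .
\end{equation}

\emph{Step 3: use of the delay margin.} Write $P_j=(i\omega_j,e^{-i\theta_j})$ with
$\omega_j>0$ and $0\le\theta_j<2\pi$. Then $\omega_j<\theta_j$, since otherwise
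$i\omega_j$ would be a characteristic root for the delay $\theta_j/\omega_j\in[0,1]$.
Therefore
\begin{equation}\label{eq:below}
\xi_j<4\pi^2,\qquad g_j:=\frac{\cot(\theta_j/2)}{\omega_j}<g(\xi_j).
\end{equation}
Stability at delay zero says that $a+b$ is Hurwitz. For a real polynomial $Q$ of degree
less than $n$, consider
\[
\frac{Q(-s^2)}{\Pi(-s^2)}\cdot\frac{a(s)-b(s)}{a(s)+b(s)} .
\]
This function is $O(s^{-2})$ and has no poles in $\C_+$. At $s=\pm i\omega_j$ its second
factor equals $sg_j$, so the residue there is $-g_jQ(\xi_j)/(2\Pi'(\xi_j))$. On $i\R$
its real part is $Q(\omega^2)/|(a+b)(i\omega)|^2$. Taking the principal value of the
integral along $i\R$ gives
\begin{equation}\label{eq:moment}
\sum_{j=1}^n\frac{g_jQ(\xi_j)}{\Pi'(\xi_j)}
=\frac1\pi\int_\R\frac{Q(\omega^2)}{|(a+b)(i\omega)|^2}\dd\omega .
\end{equation}

\emph{Step 4: construction of $F$.} From now on $j$ runs over the even indices and $l$
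over the odd ones. Put $U=\prod_j(\xi-\xi_j)$ and $L=\prod_l(\xi-\xi_l)$. Both have
degree $n/2$, and by interlacing
\begin{equation}\label{eq:pf}
\frac{L(\xi)}{U(\xi)}=1+\sum_j\frac{t_j}{\xi-\xi_j},
\qquad t_j=\frac{L(\xi_j)}{U'(\xi_j)}>0 .
\end{equation}
Define
\[
F=\sum_j\frac{t_j}{\xi_j}\Big(\frac{U(\xi)}{\xi-\xi_j}\Big)^2\Phi_{\xi_j}.
\]
Its coefficients have degree at most $n-1$ in $\xi$, so $F\in\mathcal V$. It is
nonnegative by Lemma~\ref{lem:block}. At each point $P_k$ we have
\begin{equation}\label{eq:PhiP}
\Phi_\eta(P_k)=\sin^2(\theta_k/2)
\big(4\eta(g_k-g(\eta))+(\xi_k-\eta)(1+2g_k+\xi_kg_k^2)\big).
\end{equation}
For even $j$, \eqref{eq:below} and \eqref{eq:PhiP} give $F(P_j)<0$.

\emph{Step 5: the odd points.} Fix an odd $l$ and put
\[
m_j=\frac{t_j}{(\xi_j-\xi_l)^2},\quad M_0=\sum_jm_j,\quad M_1=\sum_jm_jg(\xi_j),\quad
\kappa=\sum_jm_j\Big(1-\frac{\xi_l}{\xi_j}\Big).
\]
Differentiating \eqref{eq:pf} at $\xi_l$ gives $M_0=-L'(\xi_l)/U(\xi_l)$. Evaluating
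\eqref{eq:pf} at $\xi_l$ and at $0$ gives $\xi_l\kappa=L(0)/U(0)$. Hence
$0<\kappa<M_0$. By \eqref{eq:PhiP}, $F(P_l)$ is a positive multiple of
\[
X=4(M_0g_l-M_1)-\kappa(1+2g_l+\xi_lg_l^2).
\]

For $Q=L^2/(\xi-\xi_l)^2$, the quotient $Q/\Pi'$ equals $m_j$ at $\xi_j$, equals $-M_0$
at $\xi_l$, and vanishes at the other roots of $L$. Apply \eqref{eq:moment} to $Q$ and
to $\xi Q$, and use \eqref{eq:below}. This yields
\begin{equation}\label{eq:bounds}
M_0g_l\le M_1,\qquad M_0\xi_lg_l\le\sum_jm_j\xi_jg(\xi_j)\le\pi^2M_1 .
\end{equation}
The last inequality holds because $(\xi-\pi^2)g(\xi)\le0$ on $(0,4\pi^2)$.

If $1+2g_l+\xi_lg_l^2\ge0$, the first bound gives $X\le0$. Otherwise $g_l<0$ and
$\xi_l<1$. The second bound then gives $M_1\ge M_0g_l/\pi^2$, and so
\[
X\le4M_0g_l(1-\pi^{-2})-2M_0g_l=M_0g_l(2-4\pi^{-2})<0 .
\]
This proves \eqref{eq:goal}.
\end{proof}

\begin{remark}
The storage function in Theorems~\ref{thm:scalar} and~\ref{thm:one} is the one from
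Lemma~\ref{lem:storage}. We do not claim that the particular LMI of \cite{EG1} is
feasible for these outputs. Condition \eqref{eq:spr} is linear in the coefficients of
the output, so with prescribed windows it is a convex problem in finitely many unknowns.
\end{remark}

\section{Applications}\label{sec:app}

In this section we illustrate the obstruction and then return to the two oscillators of
\cite{EG1}.

\subsection{A stable system without a passive window output}

Consider the scalar pH system
\[
\dot x(t)=-49x(t)-70x(t-h)-25x(t-2h)+u(t).
\]
Its characteristic function is $s+(7+5e^{-sh})^2$, and
\[
\Re(7+5e^{-i\theta})^2=2(5\cos\theta+3)(5\cos\theta+4).
\]
A root $i\omega$ with $\omega>0$ occurs exactly when $\omega h\equiv\theta$ modulo
$2\pi$, where
\[
(\omega,\theta)=\big(32,\arccos(-\tfrac35)\big)\quad\text{or}\quad
(\omega,\theta)=\big(18,\arccos(-\tfrac45)\big).
\]
By implicit differentiation, $\Re(\mathrm ds/\mathrm dh)$ has the sign of
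$-\frac{\mathrm d}{\mathrm d\theta}\Re(7+5e^{-i\theta})^2$. So roots move to the right at
the first frequency and to the left at the second. The first three crossings are at
$h\approx0.069$, $0.139$ and $0.266$, with frequencies $32$, $18$ and $32$.

The system is stable at $h=0$. It therefore has roots in $\C_+$ for $h=1/10$ and is
exponentially stable for $h=1/5$. By Theorem~\ref{thm:nec}(b), for $h=1/5$ the only
passive window output is $y=0$, whatever windows are used. Below the first crossing, the
two windows $h$ and $2h$ suffice by Theorem~\ref{thm:scalar}.

\subsection{Oscillator with delayed stiffness}

For $\ddot v(t)+\dot v(t)+v(t)+v(t-\tau)=u(t)$, the colocated output $\dot v$ was shown
in \cite{EG1} to be passive for $\tau\le1$. This is sharp, since
$\Re(1/G(i\omega))=1-\sin(\omega\tau)/\omega$. Here $\Pi(\xi)=\xi^2-\xi$, and the first
crossing occurs at $\omega=1$, $\tau=\pi/2$. Theorem~\ref{thm:one}(b) gives a strictly
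passive output with the single window $\tau$ for every $0<\tau<\pi/2$.

\subsection{Oscillator with delayed damping}

With the mass normalized to one and $d,k>0$, consider
\[
\ddot v(t)+d\,\dot v(t-\tau)+kv(t)=u(t).
\]
Put $\omega_\pm=(\sqrt{d^2+4k}\pm d)/2$. The delay margin is $\tau_0=\pi/(2\omega_+)$,
and the colocated output is not passive for any $\tau>0$, see \cite{EG1}.
Theorem~\ref{thm:one}(b) applies, and in this case an output can be written down. We
claim that
\begin{equation}\label{eq:osc}
y(t)=\dot v(t)+d\,v(t-\tau)-\gamma d\,v(t),\qquad
\gamma=\frac\pi2\cdot\frac{\omega_-}{\omega_++\omega_-},
\end{equation}
is strictly passive for all $0<\tau<\tau_0$. Its coefficients do not depend on $\tau$.

With $\theta=\omega\tau$ we compute
\[
\Re G(i\omega)=\frac{d\big(k\cos\theta+\gamma(\omega^2-k-d\omega\sin\theta)\big)}
{|k-\omega^2+id\omega e^{-i\theta}|^2}.
\]
Choose the time unit so that $\tau_0=1$, and put $\mu=\omega_-/\omega_+\in(0,1)$. Then
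$k=\mu\pi^2/4$ and $d=(1-\mu)\pi/2$. The numerator divided by $d\gamma$ equals
\[
\mu\Big[\omega^2-\frac{\pi^2}4+\pi\cos\theta\Big]
+(1-\mu)\Big[\omega^2+\frac\pi2(\cos\theta-\omega\sin\theta)\Big].
\]
For fixed $\theta>0$, both brackets increase strictly with $\omega\ge\theta$. On the line
$\omega=\theta$ both vanish at $\theta=\pi/2$, and their derivatives along it are
\[
\theta\Big(2-\pi\frac{\sin\theta}\theta\Big)\qquad\text{and}\qquad
\theta\Big(2-\pi\frac{\sin\theta}\theta-\frac\pi2\cos\theta\Big).
\]
The factors in parentheses increase on $(0,\pi]$ and vanish at $\pi/2$. So on this line
both brackets are nonnegative for $\theta\le\pi$. For $\theta\ge\pi$ they are positive,
as one sees from $|\sin\theta|,|\cos\theta|\le1$.

Since $\theta<\omega$, it follows that $\Re G(i\omega)>0$ for $\omega>0$. Finally,
$G(0)=d(1-\gamma)/k>0$ and $\omega^2\Re G(i\omega)\to d\gamma$, which proves
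\eqref{eq:spr}.

For $d=k=1$ we get $\gamma\approx0.434$ and $\tau_0\approx0.9708$. The range on which
\eqref{eq:osc} is passive thus contains the range $\tau\le0.9687$ on which stability was
certified by an LMI in \cite{EG1}.

\section{Conclusion}

For scalar systems, strictly passive outputs made of delayed states and moving averages
exist exactly below the delay margin. For delays $h,\ldots,qh$, the number of windows
does not grow as the margin is approached. The obstruction extends to all systems with
invertible input matrix. The existence result extends, under Assumption~\ref{ass}, to
systems of even order with one delay. Under that assumption, we have not decided whether
the windows $h,\ldots,qh$ suffice up to the margin in two cases: one delay and odd
$n\ge3$ with all roots of $\Pi$ in $[0,\infty)$, and several delays with $n\ge2$.

\end{document}
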